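\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Why Does One More Quantization Level Help?\\ An Answer Using a Single Rational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that advises a person should be judged by the decisions that the person then makes. Varshney et al.\ (2018) model such a pair as a tandem detection network and argue, through Chernoff information, that an interpretable classifier (three or more messages) leads to fewer errors than a black box (two messages). We give a direct proof in one paragraph. It uses no divergence, convexity inequality, or limit theorem, and rests on the existence of a rational number between any two reals. The original statement has exceptions, and our proof covers every case in which it is true: more messages strictly lower the error unless the network already matches an observer who sees all of the data. We also give a short proof of the companion theorem on Chernoff information, with the hypotheses that it needs.
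\end{abstract}

\section{Introduction}
\label{sec:intro}

Information is ``a difference which makes a difference'' \citep{Bateson1972}.

When a learned model reports to a human, a finer report is worth something only if it sometimes changes the human's decision. \citet{VarshneyKSZV2018} study the value of such reports with a two-node sensor network. The model quantizes its likelihood ratio to $k$ levels, and the human combines the result with a private observation. Two levels stand for a black box and more levels for an interpretable model. Their main result (their Theorem 3) says that the interpretable network has strictly smaller probability of error. They derive it from a strict inequality between Chernoff informations (their Theorem 1) and the Chernoff theorem. That inequality is in turn derived from a posynomial inequality and a comparison of nested uniform quantizers.

In this paper, we prove the main result without any of these steps. An observer with all of the data would compare two numbers, one known to the model and one known to the human. Whenever the network gets this comparison wrong, some rational lies between the two numbers. Hence, if wrong comparisons have positive probability, one fixed rational $t$ lies between the numbers on a positive fraction of them. Add $t$ to the quantizer's thresholds. The human can now correct those decisions and spoils no others. This is the whole argument.

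The added threshold also shortens the proof of the Chernoff inequality, since it changes only one term of a sum. Both proofs apply to optimal quantizers, which need not be uniform or nested, and to any two numbers of levels.

Note that neither original statement holds for all distributions, even when both observations are informative; we give counterexamples. For the main result, our only added hypothesis is necessary as well as sufficient, so no true case is lost. For the Chernoff inequality, we find the necessary and sufficient condition whenever the minimum defining the Chernoff information exists and is positive.

\section{Problem Setup}
\label{sec:setup}

The label $Y\in\{0,1\}$ has prior probabilities $\pi_0,\pi_1>0$. Given $Y=y$, the model's observation $X_1$ and the human's observation $X_2$ are independent, with densities $f_y$ and $g_y$ relative to fixed $\sigma$-finite measures. Put
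\begin{displaymath}
\Lambda=\frac{f_1(X_1)}{f_0(X_1)},\qquad T=\frac{\pi_0\,g_0(X_2)}{\pi_1\,g_1(X_2)}.
\end{displaymath}
These are almost surely well defined in $[0,\infty]$, and $S_\Lambda,S_T\subseteq[0,\infty]$ denote the supports of their distributions. The posterior odds of $Y=1$ given both observations are $\Lambda/T$.

A $k$-level quantizer has thresholds $0\le b_1\le\cdots\le b_{k-1}\le\infty$ and transmits
\begin{displaymath}
U=1+\#\{i: b_i\le\Lambda\}.
\end{displaymath}
The events $\{U=j\}$ are its \emph{cells}. Thresholds may repeat, so a quantizer with more levels can imitate one with fewer. We write $U^t$ for the $(k+1)$-level quantizer obtained by adding the threshold $t$. From $U^t$ one can read both $U$ and whether $\Lambda\ge t$.

The human applies a Bayes optimal rule $\hat y(U,X_2)$, whose probability of error we denote by $P_e(U)$. Say that a rule \emph{blunders} when it decides $0$ although $\Lambda>T$, or decides $1$ although $\Lambda<T$. Let $\eta=P(Y=1\mid X_1,X_2)$. Given the observations, a rule errs with probability $\max(\eta,1-\eta)$ if it blunders and $\min(\eta,1-\eta)$ otherwise. Thus every rule satisfies
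\begin{equation}
\label{eq:excess}
P(\text{error})=P_e^*+E\big[\,|2\eta-1|\,\mathbf 1_{\text{blunder}}\big],
\end{equation}
where $P_e^*=E[\min(\eta,1-\eta)]$ is the centralized Bayes error. The weight $|2\eta-1|$ is positive at every blunder.

For an observation $Z$ with likelihoods $h_0,h_1$, the Chernoff information is
\begin{displaymath}
C(Z)=-\log\inf_{0<\lambda<1}M_Z(\lambda),\qquad M_Z(\lambda)=\int h_1^{1-\lambda}h_0^{\lambda}.
\end{displaymath}
In particular, $M_U(\lambda)=\sum_j p_j^{1-\lambda}q_j^\lambda$, where $p_j=P(U=j\mid Y=1)$ and $q_j=P(U=j\mid Y=0)$. Conditional independence gives $M_{U,X_2}=M_UM_{X_2}$.

The model of \citet{VarshneyKSZV2018} equips each network with an optimal quantizer. We take this to mean optimal, among quantizers with that many levels, for the criterion being compared: largest $C(U,X_2)$ in Theorem~\ref{thm:chernoff}, and smallest $P_e(U)$ in Theorems~\ref{thm:main} and~\ref{thm:supports}.

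\section{Performance Characterization}
\label{sec:perf}

We first add one threshold to obtain the Chernoff inequality. We then add one threshold to obtain the main result, Theorem~\ref{thm:main}, whose proof uses only \eqref{eq:excess} and can be read on its own. Finally, we show that the exceptions do occur and describe those to the main result in terms of the distributions.

\begin{lemma}
\label{lem:split}
Let $0<\lambda<1$. If $t$ divides a cell of $U$ into two parts of positive probability, then $M_{U^t}(\lambda)<M_U(\lambda)$. Otherwise $M_{U^t}(\lambda)=M_U(\lambda)$.
\end{lemma}
\begin{proof}
In the second case the two sums have the same nonzero terms. In the first, let the cell have probabilities $p$ and $q$ under $Y=1$ and $Y=0$, and let its lower part have probabilities $\alpha p$ and $\beta q$. Since $\Lambda<t$ on the lower part and $\Lambda\ge t>0$ on the upper part, we have $\beta q>0$, $(1-\alpha)p>0$, and
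\begin{displaymath}
\frac{\alpha p}{\beta q}<t\le\frac{(1-\alpha)p}{(1-\beta)q}\le\infty .
\end{displaymath}
Hence $\alpha\ne\beta$. Adding $t$ multiplies the cell's term $p^{1-\lambda}q^\lambda>0$ by
\begin{displaymath}
\alpha^{1-\lambda}\beta^\lambda+(1-\alpha)^{1-\lambda}(1-\beta)^\lambda .
\end{displaymath}
Each of these two weighted geometric means is strictly less than the corresponding arithmetic mean, and the arithmetic means sum to $1$.
\end{proof}

\begin{theorem}
\label{thm:chernoff}
Let $U$ and $U'$ be optimal quantizers with $k$ and $k'>k$ levels, and suppose that $M_{U,X_2}$ attains a positive minimum on $(0,1)$. Then
\begin{displaymath}
C(U',X_2)>C(U,X_2)
\end{displaymath}
if and only if $S_\Lambda$ has more than $k$ points.
\end{theorem}
\begin{proof}
If $S_\Lambda$ has more than $k$ points, there is a cell of $U$ on which $\Lambda$ is not almost surely constant. Some $t$ divides that cell into two parts of positive probability. At the minimizing $\lambda$, Lemma~\ref{lem:split} gives
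\begin{displaymath}
e^{-C(U',X_2)}\le e^{-C(U^t,X_2)}\le M_{U^t}(\lambda)M_{X_2}(\lambda)<M_U(\lambda)M_{X_2}(\lambda)=e^{-C(U,X_2)}.
\end{displaymath}
If $S_\Lambda$ has at most $k$ points, some $k$-level quantizer $V$ separates them all. Adding its thresholds to $U'$ turns $M_{U'}$ into $M_V$, so $M_V\le M_{U'}$ by Lemma~\ref{lem:split}. Thus $C(U',X_2)\le C(V,X_2)\le C(U,X_2)$.
\end{proof}

\begin{rem}
\citet{VarshneyKSZV2018} write Chernoff information with a minimum over $(0,1)$, and our hypothesis says that this expression is defined and finite for $(U,X_2)$. It holds whenever $0<\Lambda,T<\infty$ almost surely. In that case $0<M_{U,X_2}\le1$, and by dominated convergence $M_{U,X_2}$ is continuous with limit $1$ at both endpoints. They also assume that the task is learnable, from which they infer that the cell probabilities $p'_i$ and $q'_i$ of $U'$ differ. If this is meant for every $i$, then $S_\Lambda$ has at least $k'$ points and our condition holds.
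\end{rem}

\begin{theorem}
\label{thm:main}
Let $U$ and $U'$ be optimal quantizers with $k$ and $k'>k$ levels. Then
\begin{displaymath}
P_e(U')<P_e(U)
\end{displaymath}
if and only if $P_e(U)>P_e^*$. In particular, a network with $k'>2$ levels has strictly smaller probability of error than the network with two levels, unless the latter already attains the centralized Bayes error.
\end{theorem}
\begin{proof}
The condition is necessary because $P_e(U')\ge P_e^*$. If it holds, then by \eqref{eq:excess} the rule $\hat y(U,X_2)$ blunders with positive probability. At each blunder some rational lies strictly between $\Lambda$ and $T$. The rationals are countable, so for one rational $t>0$ the event
\begin{displaymath}
F=\{\hat y\text{ blunders and $t$ lies strictly between $\Lambda$ and $T$}\}
\end{displaymath}
has positive probability. A human who receives $U^t$ can decide
\begin{displaymath}
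\begin{cases}
1, & T<t\le\Lambda,\\
0, & \Lambda<t<T,\\
\hat y(U,X_2), & \text{otherwise.}
\end{cases}
\end{displaymath}
The first two cases are never blunders, and they cover $F$. This rule therefore makes no new blunders and removes those in $F$. By \eqref{eq:excess} and the optimality of $U'$, we get $P_e(U')\le P_e(U^t)<P_e(U)$.
\end{proof}

\begin{rem}
Neither strict improvement uses the optimality of $U$. Any quantizer that meets the stated conditions is improved by one more threshold.
\end{rem}

\begin{rem}
Three examples with equal priors show that the hypotheses are needed.
\begin{enumerate}
\item[(a)] Let $X_1$ be $Y$ flipped with probability $1/4$. Two levels transmit $X_1$ itself, so further levels improve neither criterion.

\item[(b)] Let $X_1$ take four values, with $f_1=(1,1,3,4)/9$ and $f_0=(4,3,1,1)/9$, and let $X_2$ be $Y$ flipped with probability $1/3$. Then $S_\Lambda=\{\frac14,\frac13,3,4\}$ and $S_T=\{\frac12,2\}$. The single threshold $1$ reveals whether $\Lambda>T$, so the optimal error is $P_e^*=2/9$ for every $k\ge2$. Yet by Theorem~\ref{thm:chernoff}, four levels give larger Chernoff information than two. So the main result cannot be inferred from the Chernoff inequality, which concerns the error exponent for many independent repetitions.

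\item[(c)] Keep $X_1$ from (b). Let $X_2$ be binary, equal to $0$ surely under $Y=0$ and with probability $1/4$ under $Y=1$. Then $M_{X_2}(\lambda)=4^{\lambda-1}$. Every quantizer has $q_j\ge p_j/4$, so $M_U(\lambda)\ge4^{-\lambda}$, and $M_U(\lambda)\to1$ as $\lambda\to0$. Hence $C(U,X_2)=\log4=C(X_2)$ for every $U$, and Theorem~\ref{thm:chernoff} fails without its hypothesis on the minimum. The example also refutes the identity $C(U,X_2)=C(U)+C(X_2)$, with which the original proof begins.
\end{enumerate}
\end{rem}

The next theorem is not needed for the results above. It lets one check the condition of Theorem~\ref{thm:main} without finding an optimal quantizer. Call a sequence $\ell_0<\tau_1<\ell_1<\cdots<\tau_m<\ell_m$ with all $\ell_i\in S_\Lambda$ and all $\tau_i\in S_T$ a \emph{chain of length} $m\ge0$.

\begin{theorem}
\label{thm:supports}
An optimal $k$-level quantizer $U$ has $P_e(U)>P_e^*$ if and only if there is a chain of length $k$.
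\end{theorem}
\begin{proof}
Given such a chain, surround its points by disjoint intervals $I_0<J_1<I_1<\cdots<J_k<I_k$, open in $[0,\infty]$. There are only $k$ messages, so for some $i<j$ and some message $u$, both $A=\{\Lambda\in I_i,U=u\}$ and $A'=\{\Lambda\in I_j,U=u\}$ have positive probability. For some $d\in\{0,1\}$, so does $B=\{T\in J_j,\ \hat y(u,X_2)=d\}$. Since $0<T<\infty$ on $B$, this event has positive probability under each label. By conditional independence, $A\cap B$ and $A'\cap B$ have positive probability. The rule blunders on the first if $d=1$ and on the second if $d=0$, so $P_e(U)>P_e^*$.

Now suppose that there is no chain of length $k$. For $1\le m<k$, let $c_m$ be the supremum of $\tau_1$ over chains of length $m$, with $\sup\emptyset=0$. Use these $k-1$ numbers as thresholds. Consider a chain $\ell<\tau<\ell'$, and let $m-1$ be the greatest length of a chain starting at $\ell'$. Prefixing $\ell<\tau$ to such a chain shows that $m<k$ and $\ell<c_m$. Also $c_m\le\ell'$, or else a chain of length $m$ would start at $\ell'$. So $\ell$ and $\ell'$ receive different messages. Thus, for each $\tau\in S_T$, the points of $S_\Lambda$ sharing a message are all at least $\tau$ or all at most $\tau$. On observing $T=\tau$, let the human decide $1$ in the first case and $0$ otherwise. Almost surely this rule does not blunder, so it attains $P_e^*$.
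\end{proof}

\begin{rem}
If each node observes a Gaussian variable whose mean depends on the label and whose variance does not, then $S_\Lambda=S_T=[0,\infty]$. Every additional level then strictly improves both criteria.
\end{rem}

\section{Related Work in Distributed Detection and Quantization}

The model and the two strict inequalities are due to \citet{VarshneyKSZV2018}, the closest earlier work. We know of no later proof of their main result. Quantizer design for detection is much older: see \citet{PoorT1977} for design by Ali--Silvey distances and \citet{Tsitsiklis1993} for the optimality of likelihood ratio quantizers.

That a refinement cannot hurt is part of the comparison of experiments of \citet{Blackwell1953}. The usual route to strictness is the equality case of the data processing inequality \citep{KullbackL1951,Csiszar1967}. Lemma~\ref{lem:split} is the two-term instance of that fact, proved as one ordinarily proves H\"older's inequality, and we claim no novelty for it. \citet{TangH2026} combine the strict H\"older inequality with time-sharing to show that optimal Chernoff information increases strictly until it saturates. Their result is a close relative of Theorem~\ref{thm:chernoff}, with finite alphabets, no second observer, and a constraint on mutual information in place of the number of levels.

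That route needs further work to reach Theorem~\ref{thm:main}. A cell's contribution to the error is a concave function of $(p_j,q_j)$, but it is piecewise linear when $X_2$ takes finitely many values, so splitting a cell may gain nothing. The rational threshold finds a useful split without analyzing this function. In economics, \citet{LyuSZ2024} treat general convex objectives for a continuously distributed state and show that the optimum can be attained by an interval partition that uses every available signal.

Our remaining ingredients are also familiar. Enlarging an optimal quantizer by one point to obtain a strict improvement is standard in source quantization \citep{GrafL2000}. Equation~\eqref{eq:excess} is the usual excess risk formula \citep{DevroyeGL1996}, and separating two random variables by a fixed rational is a stock device of measure theory. Sorting points by their longest chain, as in Theorem~\ref{thm:supports}, follows \citet{Mirsky1971}.

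\section{Limitations and Conclusion}
\label{sec:conclusion}

One added threshold accounts for the advantage of the multi-level network over the black box. Whenever the network falls short of the centralized Bayes error, a suitable threshold lets the human repair some decisions at no cost to the others. No assumption is needed on atoms, supports, or the relative quality of the two observations.

One limitation is that Theorem~\ref{thm:chernoff} does not classify the cases in which the infimum over $\lambda$ is approached only at an endpoint. Example (c) shows that the original inequality can fail there. Theorem~\ref{thm:main} has no such restriction, but it gives no lower bound on the size of the improvement.

Other limitations are inherited from the model. The distributions are known, the observations are conditionally independent, and the human fuses optimally. Interpretability is represented only by the number of messages, so the results say nothing about whether a person can understand those messages.

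\end{document}
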